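# TrackSGD: Federated Learning with Sketches Too Small to Find a Heavy Hitter

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched federated optimizers rely on gradient coordinates that carry a $\tau$ fraction of the squared norm, and they upload the roughly $1/\tau$ counters needed to find such a coordinate. We ask whether the sketch has to be this large. Suppose that top-$k$ descent on a smooth loss always sees $k$ such coordinates. We give an algorithm, TrackSGD, that matches the worst-case round count of top-$k$ descent using stateless clients and only $\tilde O(\sqrt{k/\tau})$ counters per round. We prove that this size is optimal among adaptive linear sketches, and we determine the whole tradeoff between rounds and sketch size up to logarithms, over a wide range of parameters. For $k=1$, the point at which heavy hitters begin to save communication is $\tau\approx d^{-2/3}$, where $d$ is the dimension. For convex losses, $\tilde O(k)$ counters per round suffice.

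## 1. Introduction

In federated learning, many clients with slow connections train a shared model, and a client may take part only once. Linear sketches suit this setting because the server can add the clients' messages and obtain a sketch of the average gradient. FetchSGD (Rothchild et al., 2020) builds on this property. Its server combines Count Sketches across clients and across rounds, and extracts a sparse update from the result.

The analysis of FetchSGD assumes *heavy hitters*: coordinates with $v_i^2\ge\tau\|v\|^2$ in the vector $v$ being decoded. Its first convergence theorem prescribes a sketch of size $\tilde O(1/\tau)$. This size looks unavoidable, since locating a heavy hitter in one vector takes $\Omega(1/\tau)$ linear measurements, even adaptive ones (Arias-Castro et al., 2013).

An optimizer, however, sees a sequence of related vectors. **Must its sketch be large enough to find the heavy hitters that it uses?**

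We show that it need not be. Let $K=L(f(w^0)-f^*)/\varepsilon^2$ be the usual iteration bound for reaching gradient norm $\varepsilon$ on an $L$-smooth loss. If the gradients met by top-$k$ descent have $k$ heavy hitters, that method takes $O(K/(k\tau))$ steps. The table shows how many numbers per round it takes to match this bound, up to logarithms.

| Access to the average gradient | Numbers per round |
|---|---|
| Exact top-$k$, which is not mergeable | $k$ |
| Count Sketch, decoded from scratch | $1/\tau$ |
| **Best linear sketch, non-convex loss** (Theorems 1 and 2) | $\sqrt{k/\tau}$ |
| **Count Sketch, convex loss** (Theorem 3) | at most $k$ |

The upper bounds come from sketching gradient differences. The main work is the lower bound. It applies to every randomized algorithm, even one that chooses its measurements adaptively and receives exact answers.

## 2. Related Work

### 2.1 Optimization with Sketching

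Ivkin et al. (2019) and Rothchild et al. (2020) use the Count Sketch of Charikar et al. (2002) to approximate top-$k$ descent. ZORO (Cai et al., 2022) and GraCe (Qiu and Tong, 2024) recover approximately sparse gradients from function values. All of these methods pay for a full sparse recovery at every step. For convex losses with a minimizer of small $\ell_1$ norm, Dvurechensky et al. (2018) obtain nearly dimension-free rates in function value from directional derivatives.

### 2.2 Gradient Differences

TrackSGD alternates between an expensive estimate and cheap estimates of differences. This idea comes from SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018), and MARINA (Gorbunov et al., 2021) applies it to compression. Running gradient estimates also appear in SEGA (Hanzely et al., 2018) and in approximate steepest coordinate descent (Stich et al., 2017). Our convex algorithm uses a dyadic schedule of the kind found in interior point methods (van den Brand et al., 2020) and in streaming (Woodruff and Zhou, 2021).

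### 2.3 Lower Bounds

Our construction uses the idea of a chain whose links must be discovered in order (Carmon et al., 2020), with noise making each link costly (Arjevani et al., 2023). Our oracle is exact, so the noise has to be built into the loss. The cost of a single link is bounded by the information argument of Arias-Castro et al. (2013).

Xia and Yuan (2026), Zhang et al. (2026) and Peng et al. (2026) prove dimension-dependent lower bounds for non-convex optimization in several zeroth-order models. We know of no earlier work that determines the dependence on a heavy-hitter parameter.

## 3. TrackSGD

### 3.1 Federated Learning Setup

The average client risk $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and satisfies $f(w^0)-\inf f\le K\varepsilon^2/L$, where $K\ge1$. The goal is a model with $\|\nabla f(w)\|\le\varepsilon$. Unmarked norms are Euclidean, and $|v|_{(k)}$ is the $k$th largest magnitude in $v$. We assume $k\tau\le1$. Tildes hide powers of $\log(dK/(\tau\delta))$, where $\delta$ is the failure probability.

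In round $t$, a new cohort of $W$ independently sampled clients computes gradients at $w^t$. Over the choice of client and data, each gradient has mean $\nabla f(w^t)$ and norm at most $G$. Their average is $g^t$.

To isolate the cost of sketching, we also consider the limit of large cohorts. In the **exact model of size $m$**, the server submits $m$ queries $(w,u)$ per round, chosen using all earlier answers. It receives $\langle u,\nabla f(w)\rangle$ for each. This covers every linear sketch of the gradient with $m$ counters. In the lower bound, the server receives $f(w)$ as well.

### 3.2 Algorithm

Let $\mathcal S_1,\mathcal S_2,\dots$ be independent Count Sketches with $r$ rows and $c$ columns, and let $\mathcal U_t$ be the median decoder of $\mathcal S_t$ (Appendix A). In round $t$, each client sketches its gradient with both $\mathcal S_t$ and $\mathcal S_{t+1}$. By linearity, the server can form
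$$\mathcal S_t(g^t)-\mathcal S_t(g^{t-1})=\mathcal S_t(g^t-g^{t-1}),$$
although the two terms come from different clients.

**Algorithm 1: TrackSGD.** Let $q=\lceil (k\tau)^{-1/2}\rceil$. Repeat the following epoch of $2q$ rounds.

1. **Test.** In the first round of the epoch, compute the norm estimate $\hat G$ from $\mathcal S_t(g^t)$. If $\hat G\le0.8\varepsilon$, output the model. Otherwise set $\eta=\sqrt\tau\,\hat G/(100L)$.
2. **Anchor.** Hold the model fixed for the first $q$ rounds. Let $\hat g$ be the average of $\mathcal U_t(\mathcal S_t(g^t))$ over these rounds.
3. **Track.** In each of the next $q$ rounds:
   - for each of the $k$ coordinates $i$ with largest $|\hat g_i|$, subtract $\eta\operatorname{sign}(\hat g_i)$ from $w_i$;
   - collect sketches at the new model and set $\hat g\leftarrow\hat g+\mathcal U_t(\mathcal S_t(g^t-g^{t-1}))$.

The server does not read $\mathcal S_t$ until $w^t$ has been fixed. Each decoded vector is therefore independent of the hash functions used to decode it.

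## 4. Theory

Rothchild et al. assume heavy hitters along the path of their own algorithm. To compare all algorithms, we need a condition on the loss itself. We impose it on the paths of top-$k$ descent, allowing approximate selection.

**Definition 1.** A *top-$k$ step* from $w$ replaces each $w_i$ by $w_i-\eta_i\partial_if(w)$, where $0\le\eta_i\le1/L$. At most $k$ of the $\eta_i$ are nonzero, and $\eta_i=0$ unless $|\partial_if(w)|\ge\frac12|\nabla f(w)|_{(k)}$. A *top-$k$ path* is a sequence of such steps from $w^0$, all of whose points have $\|\nabla f\|>\varepsilon/2$.

**Assumption 1.** At every point of every top-$k$ path, $|\nabla f|_{(k)}^2\ge\tau\|\nabla f\|^2$.

### 4.1 Scenario 1: Non-Convex Losses

**Theorem 1 (Upper bound).** Let $T=\lceil804K/(k\tau)\rceil$ and $\Lambda=\ln(8dT/\delta)$. Under Assumption 1, with suitable $r$, $c$ and $W=O(G^2\Lambda/(\tau\varepsilon^2))$:

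1. With probability at least $1-\delta$, TrackSGD outputs a model with $\|\nabla f\|\le\varepsilon$ within $T$ rounds.
2. Each client uploads $O(\sqrt{k/\tau}\,\Lambda^2)$ counters.

**Theorem 2 (Lower bound).** There is an absolute constant $C_*$ with the following property. Suppose $d\ge2$, $1\le m\le d$, and
$$\frac{C_*\max\{k,\ln d\}}{d}\le\tau\le\frac1{C_*k\ln d},\qquad C_*\le K\le\frac{\tau d}{C_*}.\tag{1}$$
Consider any randomized algorithm in the exact model of size $m$ that uses at most
$$\frac K{C_*}\min\left\{\frac dm,\ \frac1{k\tau\ln d}+\frac1{m\sqrt k\,(\tau\ln d)^{3/2}}\right\}$$
rounds. There is a loss as in Section 3.1, satisfying Assumption 1, on which its output has $\|\nabla f\|>\varepsilon$ with probability at least $3/4$.

In the exact model, a round of TrackSGD can be spread over several smaller rounds. The same is true of a step of gradient descent, which needs $d$ measurements. Taking the better method matches Theorem 2.

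**Corollary 1.** Under (1), the optimal number of rounds in the exact model of size $m\le d$ is
$$\tilde\Theta\left(K\min\left\{\frac dm,\ \frac1{k\tau}\Big(1+\frac{\sqrt{k/\tau}}m\Big)\right\}\right).$$

The hard loss offers two routes to a stationary point. One requires learning about $K$ dense vectors. The other follows heavy coordinates, each hidden under its own dense mask. For $k=1$, removing a mask costs about $1/\tau$ measurements, and smoothness allows a new mask every $1/\sqrt\tau$ steps.

### 4.2 Scenario 2: Convex Losses

On a convex loss, the gradient can change substantially along our descent path only if the loss falls substantially. This rules out frequent new masks.

**Theorem 3.** Let $f$ be convex and satisfy Assumption 1. In the exact model of size $m$, there is an algorithm using Count Sketches that finds a model with $\|\nabla f\|\le\varepsilon$, with probability at least $1-\delta$, in
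$$O\Big(\frac K{k\tau}\Big)+\tilde O\Big(\frac K{m\tau}\Big)$$
rounds.

**Remarks:**

1. For $k=1$ and under (1), the optimal total number of measurements is $\tilde\Theta(K\min\{d,\tau^{-3/2}\})$. It falls below the cost of gradient descent at $\tau\approx d^{-2/3}$. Decoding from scratch costs about $K/\tau^2$, which breaks even only at $\tau\approx d^{-1/2}$.
2. Assumption 1 concerns gradients, while the first assumption of Rothchild et al. concerns error-corrected updates. We do not claim that either implies the other.
3. Requiring a heavy hitter at *every* point of $\mathbb R^d$ would be very restrictive. At a minimizer of $f(w)+\lambda\|w-w^0\|_1$, all partial derivatives have magnitude at most $\lambda$, with equality on the support of $w-w^0$. That support would have size at most $1/\tau$. Letting $\lambda\to0$, one could approach $\inf f$ by changing only $1/\tau$ weights. Theorem 2 makes no claim about this smaller class.

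## 5. Discussion

For non-convex losses, the right sketch size is the geometric mean of the number of coordinates updated and the number of counters needed to find them. For convex losses, the number of coordinates updated is enough, up to logarithms.

These are worst-case results about uploads with large cohorts, and we have not evaluated the algorithms empirically. The lower bound covers linear measurements of gradients. It does not cover nonlinear compression or many local steps.

---

The appendices contain the following:

- Appendix A records the properties of the Count Sketch that we use.
- Appendix B proves Theorems 1 and 3.
- Appendix C proves Theorem 2.

## A. Count Sketch

Each row assigns every coordinate an independent uniform column and sign, and stores the signed sum in each column. A row estimates $v_i$ by the counter containing $i$, multiplied by the sign of $i$. The decoder $\mathcal U$ takes the median over an odd number $r$ of rows. The *norm estimate* is the median Euclidean norm of the rows.

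**Lemma 1.** Fix $v$ and $i$, and let $c\ge800$.

1. The error $\mathcal U(\mathcal S(v))_i-v_i$ is symmetric about zero. Its magnitude exceeds $2\|v\|/\sqrt c$ with probability at most $e^{-r/8}$.
2. The norm estimate lies in $[0.94\|v\|,1.05\|v\|]$ with probability at least $1-e^{-r/8}$.

*Proof.* Flipping the sign of coordinate $i$ in every row negates the error. One row's error has variance at most $\|v\|^2/c$. One row's squared norm has mean $\|v\|^2$ and variance at most $2\|v\|^4/c$. By Chebyshev's inequality, a row violates each bound with probability at most $1/4$. Hoeffding's inequality gives the claims for the medians. ∎

## B. Upper Bounds

### B.1 Proof of Theorem 1

Let $r$ be the least odd integer above $8\Lambda$. Set
$$c=\lceil20000\,kq\Lambda\rceil,\qquad \nu=\sqrt\tau\,\varepsilon/100,\qquad W=\lceil8G^2\Lambda/\nu^2\rceil.$$
Since $q\sqrt{k\tau}\le2$, we have $kq\le2\sqrt{k/\tau}$. This proves part 2.

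**Good events.** Within an epoch, let $G_0$ be the true gradient norm at its start, and let $\lambda=\sqrt\tau\,G_0$. Put $v^t=g^t/q$ in anchor rounds and $v^t=g^t-g^{t-1}$ in tracking rounds. Let $X^t=\mathcal U_t(\mathcal S_t(v^t))-v^t$. Obtain $\bar X^t$ by zeroing the entries of $X^t$ with magnitude above $4\lambda\sqrt{k/c}$.

Each of the following holds throughout the first $T$ rounds with probability at least $1-\delta/4$.

- **(E1)** $\|g^t-\nabla f(w^t)\|\le\nu$. The vector Hoeffding inequality (Pinelis, 1994) bounds the failure probability per round by $2e^{-W\nu^2/(8G^2)}$.
- **(E2)** $\|X^t\|_\infty\le2\|v^t\|/\sqrt c$, and all norm estimates satisfy Lemma 1. Here we use that $v^t$ is independent of $\mathcal S_t$.
- **(E3)** Every partial sum of the $\bar X^t$ from the start of an epoch has $\ell_\infty$ norm at most $8\lambda\sqrt{kq\Lambda/c}\le0.06\lambda$. By symmetry, the $\bar X^t_i$ are martingale differences. Azuma's inequality for at most $2q$ terms gives failure probability $2e^{-\Lambda}$ per coordinate and round.

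Assume all three events.

**The test.** If the algorithm stops, then $G_0\le0.8\varepsilon/0.94+\nu<\varepsilon$. Otherwise $G_0\ge0.75\varepsilon$ and $0.9\le\hat G/G_0\le1.1$. In that case,
$$3\nu\le0.04\lambda,\qquad 0.009\lambda\le L\eta\le0.011\lambda.$$

**Accuracy.** One step changes the gradient by at most $L\eta\sqrt k\le0.011\sqrt{k\tau}\,G_0$. Hence $\|\nabla f\|\ge0.97G_0>\varepsilon/2$ throughout the epoch.

In both kinds of round, $\|v^t\|\le2\sqrt k\,\lambda$, so (E2) gives $\bar X^t=X^t$. The cohort errors in the tracking rounds telescope. Together with the averaged anchor errors, they contribute at most $3\nu$ to the error of $\hat g$. Thus, before every step,
$$\|\hat g-\nabla f\|_\infty\le3\nu+0.06\lambda\le\lambda/10.$$

**Descent.** Suppose inductively that the current model lies on a top-$k$ path. Assumption 1 gives $|\nabla f|_{(k)}\ge0.97\lambda$. Each selected coordinate therefore has the correct sign and satisfies
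$$|\partial_if|\ge|\nabla f|_{(k)}-\lambda/5\ge\max\{0.77\lambda,\ \tfrac12|\nabla f|_{(k)}\}.$$
Since $\eta\le|\partial_if|/L$, the update is a top-$k$ step, and the induction continues. By smoothness, the loss falls by at least
$$k\eta(0.77\lambda-L\eta/2)\ge\frac{k\tau\varepsilon^2}{400L}.$$
There are at most $400K/(k\tau)$ steps. Each epoch has $q$ steps and $2q$ rounds, so the algorithm stops within $800K/(k\tau)+2q\le T$ rounds. ∎

### B.2 Proof of Theorem 3

Here $t$ counts steps and $g^t=\nabla f(w^t)$. Set $\lambda=\sqrt\tau\,\varepsilon/2$ and $\eta=\lambda/(4L)$.

At each step, estimate $\|g^t\|$ and stop if the estimate is at most $0.8\varepsilon$. Otherwise obtain $\hat g^t$ with $\|\hat g^t-g^t\|_\infty\le\lambda/8$, as described below. Move the $k$ coordinates where $|\hat g^t|$ is largest by $\eta$, against the sign of $\hat g^t$.

As in Appendix B.1, induction shows that $|g^t|_{(k)}\ge\lambda$ and that each update is a top-$k$ step. Let $N(g)$ be the sum of the $k$ largest magnitudes in $g$. Since $N(g^t)\ge k\lambda$,
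$$f(w^t)-f(w^{t+1})\ge\eta\Big(N(g^t)-\frac{k\lambda}4-\frac{k\lambda}8\Big)\ge\frac\eta2N(g^t).\tag{2}$$
So there are at most $T=\lceil32K/(k\tau)\rceil$ steps.

**Lemma 2.** For $s<t$, we have $\|g^t-g^s\|^2\le24L\,(f(w^s)-f(w^t))$.

*Proof.* Let $D=f(w^s)-f(w^t)$, and let $p$ minimize $N(g^p)$ over $s\le p<t$. By (2), $(t-s)\eta N(g^p)\le2D$. The inner product of $g^p$ with any one step has magnitude at most $\eta N(g^p)$. For $j\in\{s,t\}$, the standard inequality for smooth convex functions now gives
$$\frac{\|g^j-g^p\|^2}{2L}\le f(w^j)-f(w^p)-\langle g^p,w^j-w^p\rangle\le3D.$$
The triangle inequality finishes the proof. ∎

Let $h=\lceil\log_2T\rceil+2$. For $t\ge1$, obtain $t'$ by clearing the lowest nonzero binary digit of $t$. Estimate $g^t-g^{t'}$ to $\ell_\infty$ error $\lambda/(8h)$, and add the result to $\hat g^{t'}$ to get $\hat g^t$. Estimate $g^0$ directly to the same accuracy. Each $\hat g^t$ is a sum of at most $h$ estimates, so it is accurate enough.

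To estimate a difference $v$, first estimate its norm by applying one fresh sketch at both models. Then do the same with a fresh sketch of $O(1+h^2\|v\|^2/\lambda^2)$ columns, and decode. By Lemma 1, $O(\log(dT/\delta))$ rows make all estimates succeed with probability $1-\delta$.

Intervals $(t',t]$ of the same length are disjoint, and there are at most $h$ lengths. By Lemma 2,
$$\sum_t\|g^t-g^{t'}\|^2\le24hK\varepsilon^2.$$
Smoothness also gives $\|g^0\|^2\le2K\varepsilon^2$. The total number of counters is therefore $\tilde O(K/\tau)$. They are requested in $O(T)$ batches, which gives the stated number of rounds. ∎

## C. Lower Bound

In this appendix, $C$ denotes absolute constants that may change between occurrences, and $c_0,c_1$ are small positive absolute constants. The constant $C_*$ is chosen last. Note that (1) then forces $d$ to be large.

Fix a smooth function $\sigma$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\sigma'>0$ on $(0,1)$. Write $\sigma_{a,b}(t)=\sigma(\frac{t-a}{b-a})$ and $\psi=\sigma_{-30,2}$. For vectors $x,z$, let
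$$p(x;z)=2\langle z,x\rangle-\|x\|^2=\|z\|^2-\|x-z\|^2.$$
By the AM–GM inequality,
$$p(x;z)\ge\tfrac14\quad\Longrightarrow\quad\langle z,x\rangle\ge\tfrac12\|x\|>0.\tag{3}$$

### C.1 Chains

A chain with $n$ links has a *workspace* $x\in\mathbb R^D$ and *registers* $a_1,\dots,a_n\in\mathbb R^b$, where $b=\lceil40\ln d\rceil$. Link $t$ has an independent uniform *password* $\theta_t\in\{\pm b^{-1/2}\}^b$ and an independent vector $\xi_t\sim N(0,I/D)$. It also has a *target* $z_t$, a *signal* $v_t$, and a projection $\Pi_t$. There are two kinds of chain.

- In a **dense chain**, $z_t=v_t=\xi_t$ and $\Pi_t=I$. We set $\mu=1$.
- In a **needle chain** with mask size $\mu\ge1$, the *needles* $i_1,\dots,i_n$ are sampled from $[D]$ without replacement. We set $z_t=e_{i_t}$ and $v_t=e_{i_t}+\mu\xi_t$. The projection $\Pi_t$ zeroes coordinates $i_1,\dots,i_{t-1}$.

With $\rho_0=1$, define
$$\begin{aligned}
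\rho_t&=p(a_t;\theta_t),\qquad \phi_t=p(\Pi_tx;z_t),\qquad \beta_t=\sigma_{3/8,1/2}(\rho_t),\\
Q_t&=\beta_t^2+\sum_{j<t}(1-\beta_j)^2,\qquad \gamma_t=1-\sigma_{1/8,1/4}(Q_t),\\
\omega_t&=\big(1-\sigma_{9,16}(\|\Pi_tx\|^2)\big)\,p(\Pi_tx;v_t),\\
P_t&=\omega_t+\psi(\rho_{t-1})+\sigma_{1/4,1/2}(\phi_t)\,\sigma_{3/4,7/8}(\rho_{t-1})\,\psi(\rho_t).
\end{aligned}$$
The loss of the chain is
$$H=-M\sum_{t=1}^n\sigma_{1/4,3/4}(\rho_t)-\sum_{t=1}^n\gamma_tP_t,$$
where $M$ is a large absolute constant.

The term $\omega_t$ pulls the workspace along the signal. Reaching the target exposes the password. Entering the password sets the bit $\beta_t$ and passes control to the next link.

Link $t$ is *active* if $Q_t<1/4$. At most one link is active, since $Q_j+Q_t\ge\beta_j^2+(1-\beta_j)^2\ge1/2$ for $j<t$. For an inactive link, $\gamma_t$ and all its derivatives vanish. A point is *tame* if the active link, when there is one, has $|\omega_t|\le25$. The chain is *finished* at a point if all $\beta_t=1$.

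If link $t$ is active and $\|\Pi_tx\|\le3$, then
$$-\nabla_xH=2\gamma_t\Pi_t\big[(v_t-x)+\alpha'(z_t-x)\big]\quad\text{for some }0\le\alpha'\le C.\tag{4}$$
If no link is active, then $\nabla_xH=0$.

**Lemma 3.** Suppose all $\|\xi_t\|\in[0.99,1.01]$. For suitable $M$ and $c_0\le1$:

1. $H$ is $C\mu$-smooth, and $H(0)-\inf H\le C(n+\mu)$.
2. At a tame point, $\nabla_{a_j}H=2\alpha_j(a_j-\theta_j)$ with $0\le\alpha_j\le C$, and this vector has norm at most $C$.
3. At a tame, unfinished point with all $\|a_j\|\le4$, either some $\|\nabla_{a_j}H\|\ge c_0$, or some link has $\gamma_t=1$ and $\phi_t<1/2$.

*Proof.* (1) The first sum in $H$ has a block-diagonal Hessian with bounded blocks. So does $Q_t$, and $\|\nabla Q_t\|^2\le CQ_t$. Hence $\gamma_t$ has bounded gradient and Hessian. Each cutoff in $P_t$ varies only on a ball of bounded radius in its argument, so $P_t$ and its first two derivatives are bounded by $C\mu$. At most one link is active, and both claims follow.

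(2) Regard $H$ as a function of $x$ and the $\rho_j$. If $t$ is the active link, then
$$\alpha_j=-\frac{\partial H}{\partial\rho_j}=M\sigma'_{1/4,3/4}(\rho_j)+P_t\frac{\partial\gamma_t}{\partial\rho_j}+\gamma_t\frac{\partial P_t}{\partial\rho_j}.\tag{5}$$
The last two terms are absent if no link is active.

The third term is nonnegative and bounded, and it vanishes unless $j\in\{t-1,t\}$. At tame points, the second term is bounded independently of $M$, and it vanishes unless $3/8<\rho_j<1/2$. Choose $M$ so that the first two terms sum to at least $1$ on that interval. Then $0\le\alpha_j\le C$. Finally, $\alpha_j=0$ when $\rho_j\le-30$, which bounds the norm.

(3) Recall that $\|a_j-\theta_j\|^2=1-\rho_j$. If some $\rho_j\in(3/8,1/2)$, then $\alpha_j\ge1$ and the first alternative holds. Otherwise every $\beta_j$ is $0$ or $1$, and the first $t$ with $\beta_t=0$ has $\gamma_t=1$.

- If $\rho_{t-1}<7/8$, then $\rho_{t-1}\in[1/2,7/8)$ and $\alpha_{t-1}\ge\psi'(\rho_{t-1})$.
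- If $\rho_{t-1}\ge7/8$ and $\phi_t\ge1/2$, then $\rho_t\in[-24,3/8]$ and $\alpha_t\ge\psi'(\rho_t)$.

Since $\psi'$ has a positive minimum on $[-24,1]$, both cases give the first alternative. The remaining case is the second alternative. ∎

For a dense chain, we add walls. With $M'$ a large absolute constant, let
$$B=H+M'\sum_{u\in\{x,a_1,\dots,a_n\}}(\|u\|-2)_+^2.$$
The added term is $2M'$-smooth.

**Lemma 4.** Under the hypothesis of Lemma 3, $\|\nabla B\|\ge c_0$ at every unfinished point.

*Proof.* Every point of a dense chain is tame, and every block of $\nabla H$ has norm at most $C$. If some block has $\|u\|\ge3$, its wall dominates and the claim follows.

Otherwise, by (4) and Lemma 3, each block of $\nabla H$ is a nonnegative multiple of $u-z$ for some $z$ with $\|z\|\le1.01$. The wall adds a nonnegative multiple of $u$, and only when $\|u\|>2$. In that case $\langle u,u-z\rangle>0$, so the wall cannot decrease the norm of the block.

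Now apply part 3 of Lemma 3. In its second alternative, (4) gives $\|\nabla_xH\|\ge2\sqrt{0.99^2-1/2}>1$. ∎

### C.2 The Hard Loss

Let $n_0\ge1$ be $K$ divided by a large absolute constant, rounded down. Set
$$\varepsilon_0=\frac{c_0}4,\qquad J=\Big\lceil\frac{10k}{\varepsilon_0}\Big\rceil,\qquad\kappa=\frac{3\sqrt{\tau b}}{c_0}.$$
Choose a *link length* $\ell\in[\kappa,c_1/\sqrt J]$. This interval is nonempty by (1). Put
$$\mu=\ell/\kappa,\qquad n=\lceil n_0/(J\kappa\ell)\rceil.$$

On disjoint coordinates, take the following independent chains:

- one dense chain $B$, with $n_0$ links and workspace dimension $D_0=\lfloor d/4\rfloor$;
- needle chains $H_1,\dots,H_J$, each with $n$ links, mask size $\mu$, and workspace dimension $D=\lfloor d/(4J)\rfloor$.

The registers use $(n_0+Jn)b\le n_0b+n_0/(9\tau)+Jb\le d/4$ coordinates, by (1). Thus everything fits in $\mathbb R^d$, and $n\le D/2$.

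Write $w_B$ and $w_j$ for the variables of the chains. Let $s$ be the average of the $Jn$ bits $\beta_t$ of the needle chains, evaluated at $w_j/\ell$. Let $\omega^B$ and $v^B$ be $\omega_1$ and $v_1$ of the dense chain. Define
$$F=B(w_B)+s\,\omega^B(w_B)+\kappa\ell\sum_{j=1}^JH_j(w_j/\ell),\qquad w^0=0.$$
As the needle chains finish, the middle term cancels the gradient of $B$ at $w_B=0$.

Call the instance *regular* if:

- all vectors $\xi_t$ have norm in $[0.99,1.01]$;
- $\|v^B\|_\infty\le\sqrt\tau/10$, and $\ell\|\xi_t\|_\infty\le\sqrt\tau/10$ in every needle chain.

By (1), $D/\ln d$ and $\tau d/\ln d$ are large. Also $\ell^2/D\le C/d$. Gaussian tail bounds and a union bound show that the instance is regular with probability at least $0.99$.

**Lemma 5.** There is an absolute constant $L_0$ such that every regular $F$ is $L_0$-smooth, has $F(0)-\inf F\le Cn_0$, and satisfies Assumption 1 with parameters $L_0$ and $\varepsilon_0$.

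*Proof.* **Smoothness and range.** Each scaled needle chain has smoothness $C\kappa\mu/\ell=C$, and these chains use disjoint coordinates. Since $Jn\ell^2\ge1$,
$$\|\nabla s\|\le\frac C{\ell\sqrt{Jn}}\le C,\qquad\|\nabla^2s\|\le\frac C{Jn\ell^2}\le C.$$
The function $\omega^B$ and its first two derivatives are bounded, so $F$ is $C$-smooth. Its initial gap is at most $Cn_0+CJ\kappa\ell(n+\mu)\le Cn_0$.

**An invariant.** We show by induction that on any top-$k$ path, $w_B=0$ and each needle chain satisfies the following in its unscaled variables.

- **(I1)** Each coordinate of $a_t$ lies between $0$ and the corresponding coordinate of $\theta_t$.
- **(I2)** If $a_t\ne0$, then $\rho_{t-1}\ge3/4$.
- **(I3)** The workspace is supported on the needles, with entries in $[0,1.1]$. If $x_{i_t}\ne0$, then $\beta_j>1/2$ for all $j<t$.

These conditions hold at $0$. Consider a point that satisfies them and has $\|\nabla F\|>\varepsilon_0/2$.

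**The point has $k$ heavy hitters.** The dense block of $\nabla F$ is $-2(1-s)v^B$ on the workspace and zero on the registers. Since $\omega^B(0)=0$, the block of needle chain $j$ is $\kappa\nabla H_j$.

If link $t$ is active, then $\beta_t<1/2$. By (I3), $\Pi_tx=x_{i_t}e_{i_t}$. Regularity gives $(v_t)_{i_t}\in[0.9,1.1]$, so the point is tame.

By (I2), at most one register in a chain has $\rho_j\in(1/4,3/4)$. By (5), at most three registers have nonzero gradient. With (4), this gives $\|\nabla H_j\|\le C\mu$. If $U$ needle chains are unfinished, then $1-s\le U/J$. For small $c_1$, we obtain
$$\|\nabla F\|\le2.02\,U/J+C\ell\sqrt J\le2.02\,U/J+\varepsilon_0/4.$$
Therefore $\|\nabla F\|\le3$. Since $\|\nabla F\|>\varepsilon_0/2$, we also get $U\ge k$.

Apply part 3 of Lemma 3 to an unfinished chain. In the first alternative, some register coordinate has derivative at least $c_0/\sqrt b$ in magnitude. In the second, $x_{i_t}<0.3$, and (4) gives $|\partial_{i_t}H_j|\ge1$. Thus
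$$|\nabla F|_{(k)}\ge\kappa c_0/\sqrt b=3\sqrt\tau\ge\sqrt\tau\,\|\nabla F\|.$$

**A step preserves the invariant.** By (4) and regularity, every coordinate other than the registers and active needles of the needle chains has derivative at most $\sqrt\tau/5$ in magnitude. A top-$k$ step cannot move such a coordinate.

Since $\kappa/\ell\le1$, we can choose $L_0$ so large that no step overshoots. Each register coordinate moves toward its password coordinate. This preserves (I1) and makes every $\rho_t$ and $\beta_t$ nondecreasing.

An active needle moves to a convex combination of its old value, $(v_t)_{i_t}$, and $1$. An active link has $\beta_j>1/2$ for all $j<t$. This preserves (I3).

Finally, if $a_t=0$, then $\rho_t=0$ and link $t+1$ is inactive. By (5), $\alpha_t$ can then be nonzero only if $\rho_{t-1}>3/4$. This preserves (I2). ∎

Now rescale:
$$f(w)=\frac{\varepsilon^2L_0}{\varepsilon_0^2L}\,F\Big(\frac{\varepsilon_0L}{\varepsilon L_0}\,w\Big).$$
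For regular $F$, this loss is $L$-smooth and satisfies Assumption 1. By the choice of $n_0$, its initial gap is at most $K\varepsilon^2/L$. It remains to show that finding $\|\nabla F\|\le\varepsilon_0$ is hard.

### C.3 Proof of Theorem 2

Fix the algorithm's random choices and draw $F$, without conditioning on regularity. Suppose the algorithm uses $R$ rounds and $N=Rm$ queries. The bound on $R$ implies $N<n_0D_0/32\le d^2$.

All links start *closed*. In each round, the *current* link of a chain is its first link that is closed at the start of the round. It becomes *open* if some query of that round has $\phi_t\ge1/4$. Thus a chain opens at most one link per round.

**Step 1: passwords cannot be guessed.** Call a query *lucky* if it has $\rho_t\ge1/4$ for a link that is closed at the start of its round. For this purpose, treat the output as a query in one extra round.

Define an *ideal interaction*, whose answers are computed with $\beta_t$ and $\sigma_{1/4,3/4}(\rho_t)$ replaced by zero for all links closed at the start of the round. It agrees with the real interaction until the first lucky query.

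In the ideal interaction, links beyond the current one have $\gamma_t\equiv0$. The current password affects an answer only if its link opens in that round. Hence, at the start of each round, the passwords of closed links are uniform given the algorithm's view.

By (3) and Hoeffding's inequality, one query is lucky for one link with probability at most $e^{-b/8}\le d^{-5}$. So there is no lucky query with probability at least $0.99$. From now on we analyze the ideal interaction.

**Step 2: the dense chain does not open fully.** Condition on the needle chains. When a dense link becomes current, its signal $v_t$ is independent of the past. Each query then makes at most two linear measurements of $v_t$. They are along the workspace parts of the query point and of the query direction.

Suppose the link opens after being current for at most $D_0/32$ queries. By (3), the projection of $v_t$ onto at most $D_0/16$ adaptively chosen directions has squared norm at least $1/4$. After Gram–Schmidt orthonormalization, these measurements are independent $N(0,1/D_0)$ variables. The event therefore has probability $e^{-\Omega(D_0)}$.

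Since $N<n_0D_0/32$, some dense link remains closed with probability at least $0.99$.

**Step 3: needle links are costly.** Let $V$ be the concatenation of all $Jn$ needle signals. Given the needles, $V$ is Gaussian with covariance $(\mu^2/D)I$.

The function $F$ is affine in $V$, so each query makes at most two linear measurements of $V$. Orthonormalize these directions in order, dropping dependent ones, to obtain $u_1,u_2,\dots$.

For a needle link $e$, define:

- $E_e$, the sum of the squared norms of the $e$-blocks of the $u_l$, over the rounds before $e$ opens;
- $N_e$, the number of queries submitted while $e$ is current.

Then
$$\sum_eE_e\le2N,\qquad\sum_eN_e\le JN.\tag{6}$$
For a constant $\zeta>0$, call $e$ *cheap* if it opens with $E_e\le\zeta\mu^2$ and $N_e\le\zeta D$. We claim that
$$\Pr[e\text{ is cheap}]\le8\zeta+\sqrt\zeta.\tag{7}$$

To prove this, condition on the dense chain, all passwords, and all other needles. The needle of $e$ is then uniform on a set $I$ of at least $D/2$ coordinates.

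Consider an auxiliary run in which $e$ never opens and its factor $\sigma_{1/4,1/2}(\phi_e)$ is replaced by zero. Stop this run before a measurement would push $E_e$ above $\zeta\mu^2$, or a round would push $N_e$ above $\zeta D$. The run is an adaptive sequence of linear measurements of $V$, and it has no other dependence on the needle of $e$.

Let $\Gamma$ be the set of $i\in I$ such that a query submitted while $e$ was current would have opened $e$, had its needle been $i$. By (3), each query contributes at most four coordinates. Hence $|\Gamma|\le4\zeta D$. The auxiliary run and the ideal interaction agree until $e$ opens or the run stops. So if $e$ is cheap, its needle belongs to $\Gamma$.

Let $\mathbb P_i$ be the law of the auxiliary run when $v_e=e_i+\mu\xi_e$. Let $\mathbb P_0$ be its law when $v_e=\mu\xi_e$. The chain rule for relative entropy gives
$$\frac1{|I|}\sum_{i\in I}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac D{2\mu^2|I|}\,\mathbb E_0\sum_l\sum_{i\in I}(u_l)_{e,i}^2\le\zeta.$$
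By Pinsker's and Jensen's inequalities,
$$\frac1{|I|}\sum_{i\in I}\mathbb P_i[i\in\Gamma]\le\frac{\mathbb E_0|\Gamma|}{|I|}+\sqrt\zeta\le8\zeta+\sqrt\zeta.$$
This proves (7).

Choose an absolute constant $s_0>0$ such that $s_0\sup\|\nabla\omega^B\|\le c_0/2$ on regular instances. Choose $\zeta$ with $8\zeta+\sqrt\zeta\le s_0/20$. By Markov's inequality, at most $s_0Jn/2$ links are cheap with probability at least $0.9$. On this event, (6) bounds the number of open needle links by
$$\frac{s_0Jn}2+\frac{2N}{\zeta\mu^2}+\frac{JN}{\zeta D}\le\frac{s_0Jn}2+\frac{CN}{\mu^2}.\tag{8}$$
The last inequality uses $J\mu^2/D\le Ck/(\tau d)\le C$, which follows from (1).

**Step 4: choosing the link length.** The bound on $R$ implies at least one of the following cases.

- **Few rounds:** $R\le2K/(C_*k\tau\ln d)$. Take $\ell=\kappa$. Then
$$n\ge\frac{n_0}{J\kappa^2}=\Omega\Big(\frac K{k\tau\ln d}\Big).$$
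At most $JR\le s_0Jn$ needle links open.

- **Few measurements:** $N\le2K/(C_*\sqrt k\,(\tau\ln d)^{3/2})$. Take $\ell=c_1/\sqrt J$. Then
$$Jn\mu^2\ge\frac{n_0\ell}{\kappa^3}=\Omega\Big(\frac K{\sqrt k\,(\tau\ln d)^{3/2}}\Big).$$
By (8), at most $s_0Jn$ needle links open.

In either case, all of the following hold with probability at least $0.87$: the instance is regular, no query is lucky, some dense link is closed, and at most $s_0Jn$ needle links are open.

On this event, the real and ideal interactions coincide. At the output, the dense chain is unfinished and $s\le s_0$. Lemma 4 gives
$$\|\nabla F\|\ge\|\nabla B\|-s\|\nabla\omega^B\|\ge c_0/2>\varepsilon_0.$$
Averaging over the algorithm's random choices, there is a regular instance on which it fails with probability at least $3/4$. ∎
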